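# Limits of Fair Consensus: Reductions and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair consensus clustering asks for one clustering that represents several input clusterings and gives every protected group its proportional share of each cluster. Chakraborty et al. [COLT'25] turn any $\alpha$-approximation for closest fair clustering into an $(\alpha+2)$-approximation for fair consensus, under every $\ell$-mean objective, and ask whether a tighter reduction exists. For the median objective, the additive $2$ has since been lowered to $1.92$.

We show that for the center objective it cannot be replaced by any smaller constant: the best ratio of a black-box reduction is $\alpha+2-\Theta(1/\alpha)$. The lower bound uses two input clusterings and exact proportional fairness with overlapping groups. Unless $\mathsf{NP}=\mathsf{RP}$, it also holds for polynomial-time reductions that see the groups. For general $\ell$, the best black-box ratio is the $\ell$-mean of $\alpha$ and $\alpha+2$, up to $O(1/\alpha)$.

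We also prove two hardness results in the original red-blue model. Fair consensus is APX-hard for two inputs, at every color ratio and every $\ell$. With $k$ consensus clusterings and equal groups, the approximation threshold of the center objective is exactly $3$.

## 1 Introduction

When a clustering of people informs decisions about them, a cluster that under-represents a protected group can lead to unequal treatment. Chierichetti et al. (2017) therefore proposed that each cluster should reflect the composition of the population. Bera et al. (2019) extended this to overlapping groups, which arise whenever there are several protected attributes.

*Consensus clustering* combines several clusterings of the same points into one. The *median* objective is the total distance to the inputs, and the *center* objective is the largest distance. They are the cases $\ell=1$ and $\ell=\infty$ of the $\ell$-mean objective. Without fairness, the median problem is APX-hard for three inputs (Bonizzoni et al., 2008). Its approximation factor was recently improved from $4/3$ (Ailon et al., 2008) to $1.21+\varepsilon$ (Azgor et al., 2026). For the center, a factor below $2$ is known (Das and Kumar, 2025).

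Chakraborty et al. (2025) introduced the fair version, together with its one-input case, *closest fair clustering*. For two colors, they solve the latter exactly at ratio $1:1$, within $17$ at ratio $p:1$, and within $33$ at ratio $p:q$. They obtain a consensus by repairing every input and keeping the best result. This turns a factor $\alpha$ into $\alpha+2$ for every $\ell$, giving $3$, $19$ and $35$. Their conclusion asks for better factors, a tighter reduction, and an extension to overlapping groups.

The same reduction has since been used with many groups, where the published values of $\alpha$ grow polynomially in the number of groups (Chakraborty et al., 2026a). For the median, Chakraborty et al. (2026b) obtain $\alpha+1.92$ under an arbitrary fairness constraint. We know of no improvement for any $\ell>1$. This paper determines how much improvement is possible.

### 1.1 Our Contribution

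**Reductions to Closest Fair Clustering.** A reduction may ask an $\alpha$-approximate oracle to repair any clusterings it chooses. It is *black-box* if this is its only access to the fairness constraint, as in both reductions above. Define
$$M_\ell(\alpha)=\left(\frac{\alpha^\ell+(\alpha+2)^\ell}{2}\right)^{1/\ell},\qquad M_\infty(\alpha)=\alpha+2 .$$
Our main result is the following lower bound. We have not optimized its constants.

**Theorem 1.** *Fix $\alpha\ge 10^4$ and $\ell\in[1,\infty]$. Consider $\ell$-mean fair consensus of two clusterings, under proportional fairness with overlapping groups.*

*(a) No randomized adaptive black-box reduction with $2^{o(n)}$ queries has ratio $M_\ell(\alpha)-1200/\alpha$, whatever its running time.*

*(b) Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time reduction has this ratio, even if it is given the groups.*

In particular, there is no constant $c<2$ for which the ratio $\alpha+c$ is achievable for the center objective for all $\alpha$. If the reduction must handle every constraint, we also obtain bounds for moderate $\alpha$.

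**Theorem 2.** *Let $\alpha\ge9$ be an integer, $x=\frac12+\frac1\alpha$ and $\eta=\frac{4}{\alpha(1-2x^2)}$. For the center objective and arbitrary constraints, every randomized black-box reduction with $2^{o(\sqrt n)}$ queries has ratio at least*
$$\alpha+\frac{2}{1+\eta(2x-x^2)} .$$
*This exceeds $18.32$ for $\alpha=17$ and $34.64$ for $\alpha=33$.*

The next result matches Theorem 1(a) up to $O(1/\alpha)$. For the center, it shows that a term of order $1/\alpha$ is necessary. The reduction makes few queries, but takes exponential time to choose them.

**Theorem 3.** *For every $\alpha\ge1$ and $\varepsilon>0$, there is a deterministic black-box reduction for arbitrary constraints with polynomially many queries. Its ratio is $\alpha+2-\frac{2}{\alpha+2}+\varepsilon$ for $\ell=\infty$, and $M_\ell(\alpha)+4/\alpha$ for finite $\ell$.*

Thus, for $\ell=\tau\alpha$ and $\alpha\to\infty$, the optimal additive loss tends to $\frac1\tau\ln\frac{1+e^{2\tau}}2$. This increases from $1$ to $2$ as $\tau$ grows.

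**Hardness with Two Colors.** The bounds above leave room for algorithms designed for red-blue points. We show that these cannot get arbitrarily close to the optimum, even for two inputs.

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ such that, for every color ratio $p:q$ and every $\ell\in[1,\infty]$, it is NP-hard to approximate the $\ell$-mean fair consensus of two clusterings within $1+\varepsilon_0$.*

The number of inputs is best possible at ratio $1:1$, where one input can be repaired exactly. For the median, fairness is the only source of this hardness, since without it either input is optimal.

Finally, suppose we may output $k$ fair clusterings, and each input pays its distance to the nearest one. Chakraborty et al. (2026b) study the sum of these distances. For their maximum, the $k$-*center* objective, the factor $\alpha+2$ is optimal already at $\alpha=1$.

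**Theorem 5.** *For every color ratio and every $\varepsilon>0$, fair $k$-center consensus, with $k$ part of the input, is NP-hard to approximate within $3-\varepsilon$. At ratio $1:1$ it has a polynomial-time $3$-approximation.*

| Setting | Previously | This paper |
|---|---|---|
| Black-box reductions, center | $\alpha+2$ | $\alpha+2-\Theta(1/\alpha)$ is optimal |
| Black-box reductions, $\ell$-mean | $\alpha+2$; $\alpha+1.92$ for $\ell=1$ | $M_\ell(\alpha)\pm O(1/\alpha)$ is optimal |
| Center, arbitrary constraints, $\alpha=17$ | $19$ | between $18.32$ and $18.90$ |
| Center, arbitrary constraints, $\alpha=33$ | $35$ | between $34.64$ and $34.95$ |
| Two colors, two inputs | no inapproximability known | APX-hard |
| Ratio $1:1$, $k$-center | — | threshold exactly $3$ |

*Table 1: Summary of results.*

## 2 Preliminaries

**Notations.** A clustering is a partition of a set $V$ of $n$ points. A *coarsening* is obtained by merging clusters, possibly none. The metric $\mathrm{dist}(\mathcal C,\mathcal C')$ counts the unordered pairs that are together in exactly one of $\mathcal C,\mathcal C'$.

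**Consensus clustering.** For inputs $\mathcal D_1,\dots,\mathcal D_m$, let
$$\mathrm{cost}(\mathcal C)=\Big(\frac1m\sum_i \mathrm{dist}(\mathcal D_i,\mathcal C)^\ell\Big)^{1/\ell},$$
with the maximum for $\ell=\infty$. The factor $1/m$ does not affect approximation ratios. By Minkowski's inequality, $\mathrm{cost}(\mathcal C')\le\mathrm{cost}(\mathcal C)+\mathrm{dist}(\mathcal C,\mathcal C')$.

**Fair clustering.** A *constraint* is a nonempty family of clusterings, called *fair*. We write $\mathrm{OPT}$ for the least cost of a fair clustering. A *proportional* constraint is given by a list of groups $\Gamma\subseteq V$. A set $S$ is then fair if $|S\cap\Gamma|=|S||\Gamma|/n$ for every group, and a clustering is fair if all its clusters are. In the red-blue model, two groups partition $V$, with blue-to-red ratio $p:q$ for coprime $p\ge q\ge1$.

**Reductions.** A fair clustering is *$\alpha$-close* to $\mathcal Q$ if its distance to $\mathcal Q$ is at most $\alpha$ times the least possible. An *$\alpha$-oracle* for a constraint maps each clustering of $V$ to an $\alpha$-close fair clustering. A reduction has *ratio* $\beta$ if, for every instance and every $\alpha$-oracle for its constraint, it outputs a fair clustering of cost at most $\beta\cdot\mathrm{OPT}$ with probability at least $2/3$. Its output need not be an oracle answer.

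## 3 Technical Overview

**A rigid pair of clusterings.** Suppose the optimum $\mathcal F^*$ is at distance $r$ from two inputs that are nearly $2r$ apart. When asked to repair one input, the oracle may move $\alpha r$ away from both, which gives cost nearly $(\alpha+2)r$. To do better, a reduction must query a compromise between the inputs. We arrange that every compromise it can find is slightly farther from $\mathcal F^*$ than the inputs are. The oracle multiplies this small loss by $\alpha$.

The inputs are $\{K\cup X,Y\}$ and $\{K\cup Y,X\}$, where $K$ is large. The optimum attaches slightly more than half of $X$ and of $Y$ to $K$, and the attached subsets are hidden. A query that attaches neither set loses because most of their points belong with $K$. A query that attaches both loses because most pairs in $X\times Y$ are separated. Balancing these effects penalizes every compromise. Hiding a random subset from queries is a standard oracle technique; see, for example, Feige et al. (2011).

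**Proportional fairness.** Merging fair clusters preserves proportional fairness, and could erase the hidden information. We prevent this by mixing hidden parts of a large pool into the small clusters of $\mathcal F^*$. We then build groups whose fair clusterings are exactly the coarsenings of $\mathcal F^*$ and of two expensive clusterings. When the groups are visible, we derive the hidden subsets from a list-decodable encoding of an NP witness, an idea of Kumar and Sivakumar (1999).

**The matching reduction.** If the inputs are close together, repairing one of them suffices. Otherwise, the averaging argument behind the Johnson bound shows that a few small balls cover all low-cost clusterings. We query their centers.

**Two colors.** A fair clustering between two inputs must keep each intersection of their clusters intact, and follow one of the inputs on it. We use these choices to encode three-dimensional matching. For $k$-center, each input has a large cluster with one surplus red point, and parity creates a gap between one change and three. This resembles the factor-$3$ hardness of supplier problems (Hochbaum and Shmoys, 1986; Feder and Greene, 1988).

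## 4 Conclusion

For the center objective, the additive loss of $2$ in reducing fair consensus to closest fair clustering is optimal up to $\Theta(1/\alpha)$. In the red-blue model, a second input already rules out an approximation scheme.

Theorem 1 needs large $\alpha$ and overlapping groups, and the constant in Theorem 4 is very small. So the threshold for a single red-blue consensus remains open. At ratio $1:1$, we know only that the center threshold lies between $1+\varepsilon_0$ and $3$. It is also open whether the ratio $7/3+\varepsilon$ that Theorem 3 gives for $\alpha=1$ can be attained in polynomial time.

## References

- N. Ailon, M. Charikar, A. Newman. Aggregating inconsistent information: ranking and clustering. *J. ACM*, 2008.
- S. R. Azgor, D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. Consensus clustering: online and fully dynamic. arXiv:2612.11343, 2026.
- S. Bera, D. Chakrabarty, N. Flores, M. Negahbani. Fair algorithms for clustering. *NeurIPS*, 2019.
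- P. Bonizzoni, G. Della Vedova, R. Dondi, T. Jiang. On the approximation of correlation clustering and consensus clustering. *JCSS*, 2008.
- D. Chakraborty, K. Chatterjee, D. Das, T. L. Nguyen, R. Nobahari. Towards fair representation: clustering and consensus. *COLT*, 2025. arXiv:2506.08673.
- D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. Generalizing fair clustering to multiple groups: algorithms and applications. *AAAI*, 2026a. arXiv:2511.11539.
- D. Chakraborty, K. Chatterjee, D. Das, T.-L. Nguyen. A generic framework for fair consensus clustering in streams. *AAMAS*, 2026b. arXiv:2602.11500.
- F. Chierichetti, R. Kumar, S. Lattanzi, S. Vassilvitskii. Fair clustering through fairlets. *NeurIPS*, 2017.
- D. Das, A. Kumar. Breaking the two approximation barrier for various consensus clustering problems. *SODA*, 2025.
- T. Feder, D. Greene. Optimal algorithms for approximate clustering. *STOC*, 1988.
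- U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. *SIAM J. Comput.*, 2011.
- T. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoret. Comput. Sci.*, 1985.
- V. Guruswami, M. Sudan. List decoding algorithms for certain concatenated codes. *STOC*, 2000.
- D. Hochbaum, D. Shmoys. A unified approach to approximation algorithms for bottleneck problems. *J. ACM*, 1986.
- R. Kumar, D. Sivakumar. Proofs, codes, and polynomial-time reducibilities. *CCC*, 1999.
- E. Petrank. The hardness of approximation: gap location. *Comput. Complexity*, 1994.
- L. Valiant, V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 1986.

---

**Organization of Appendix.** Appendix A gives the basic construction and proves Theorem 2. Appendix B extends it to prove Theorem 1. Appendices C, D and E prove Theorems 3, 4 and 5, and can be read independently.

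## A Lower Bound for Arbitrary Constraints

### A.1 Details of the Construction

Fix an integer $h\ge9$ and put $x=\frac12+\frac1h$, so that $1-2x^2\ge\frac14$. Let $U$ consist of four disjoint *parts* $K,X,Y,P$, where $P$ may be empty. We take $|K|=c$ and $|X|=|Y|=a$, with
$$\frac{4}{h(1-2x^2)}\le\frac ac\le\frac{16}{h}.\tag{1}$$
The inputs are
$$\mathcal A=\{K\cup X,\;Y\},\qquad \mathcal B=\{K\cup Y,\;X\},$$
with every other point a singleton.

Split $X=X_1\cup X_0$ and $Y=Y_1\cup Y_0$, with $|X_1|=|Y_1|=xa$. The hidden clustering $\mathcal F^*$ has three properties:

- $K\cup X_1\cup Y_1$ is a cluster.
- $X_0$ and $Y_0$ are contained in two further, distinct clusters.
- No cluster contains more than a quarter of $P$.

A *piece* is a nonempty intersection of a cluster of $\mathcal F^*$ with a part. We write $\bar J$ for the part containing the piece $J$. For sets $S,J,J'$ and a clustering $\mathcal Q$, let
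$$f_S(J)=\frac{|S\cap J|}{|J|},\qquad \rho_{\mathcal Q}(J,J')=\sum_{S\in\mathcal Q}f_S(J)f_S(J').$$
Thus $\rho_{\mathcal Q}(J,J')$ is the fraction of $J\times J'$ that $\mathcal Q$ puts together. We call $\mathcal Q$ *$\gamma$-blind* if $|f_S(J)-f_S(\bar J)|\le\gamma$ for all $S\in\mathcal Q$ and all pieces $J$.

For $u,v$ in parts $Z,Z'$, let $y_{uv}=\rho_{\mathcal F^*}(Z,Z')$. Let $\mathcal Q_{uv}\in\{0,1\}$ indicate whether $\mathcal Q$ puts $u,v$ together, and define
$$L(\mathcal Q)=\frac12\sum_{(u,v)\in U^2}|\mathcal Q_{uv}-y_{uv}| .$$

### A.2 Analysis

**Lemma 6.** *Let $\mathcal Q$ be a $\gamma$-blind clustering of $U$. Then $|\rho_{\mathcal Q}(J,J')-\rho_{\mathcal Q}(\bar J,\bar J')|\le2\gamma$ for all pieces $J,J'$, and $|\mathrm{dist}(\mathcal Q,\mathcal F^*)-L(\mathcal Q)|\le\gamma|U|^2$.*

*Proof.* Replace the two factors in $\rho_{\mathcal Q}(J,J')$ one at a time. Each replacement changes the sum by at most $\gamma$, because $\sum_Sf_S(\cdot)=1$.

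Since $\rho_{\mathcal F^*}(J,J')\in\{0,1\}$,
$$2\,\mathrm{dist}(\mathcal Q,\mathcal F^*)=\sum_{J,J'}|J||J'|\,\big|\rho_{\mathcal Q}(J,J')-\rho_{\mathcal F^*}(J,J')\big|.$$
Replacing $\rho_{\mathcal Q}(J,J')$ by $\rho_{\mathcal Q}(\bar J,\bar J')$ changes this by at most $2\gamma|U|^2$. A pair of parts $Z,Z'$ then contributes $|Z||Z'|\big(\rho_{\mathcal Q}(1-\rho_{\mathcal F^*})+(1-\rho_{\mathcal Q})\rho_{\mathcal F^*}\big)$, evaluated at $(Z,Z')$. These contributions sum to $2L(\mathcal Q)$. ∎

Fix any clustering $\mathcal Q$ of $U$. Let $m_K$ count the pairs in $K$ that it separates. Let $m_P$ count the pairs with an endpoint in $P$ that it puts together. For $u\in K$, let $s_u$ and $t_u$ be the fractions of $X$ and $Y$ in the cluster of $u$. Write $\mathbb E$ for the average over $u\in K$, and put $z=\mathbb E[s_u-t_u]$. Then
$$\begin{aligned}\mathrm{dist}(\mathcal Q,\mathcal A)&=m_K+m_P+ca(1-z)+e,\\ \mathrm{dist}(\mathcal Q,\mathcal B)&=m_K+m_P+ca(1+z)+e,\end{aligned}\tag{2}$$
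where $e\in[0,2a^2]$ counts disagreements inside $X\cup Y$. A compromise between the inputs has small $|z|$. The next lemma charges for it.

**Lemma 7.** $\;h\,\big(L(\mathcal Q)-L(\mathcal A)\big)\ge m_K+m_P+ca(1-|z|)$.

*Proof.* We have $L(\mathcal Q)-L(\mathcal A)=\sum_{\{u,v\}}(\mathcal Q_{uv}-\mathcal A_{uv})(1-2y_{uv})$. The values of $y_{uv}$ are:

- $1$ inside $K$;
- $x$ between $K$ and $X\cup Y$;
- $x^2+(1-x)^2\ge\frac12$ inside $X$ and inside $Y$;
- $x^2$ between $X$ and $Y$;
- at most $\frac14$ for pairs with an endpoint in $P$.

Pairs inside $X$ or $Y$ are together in $\mathcal A$, so they contribute nonnegatively. For every $u\in K$, the cluster of $u$ contains $a^2s_ut_u$ pairs from $X\times Y$. Hence at least $a^2\,\mathbb E[s_ut_u]$ such pairs are together. By (1), $(1-2x^2)a^2\ge4ca/h$. Therefore
$$L(\mathcal Q)-L(\mathcal A)\ge m_K+\frac{m_P}2+\frac{2ca}h\,\mathbb E[1-s_u-t_u+2s_ut_u].$$
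For $s,t\in[0,1]$,
$$2(1-s-t+2st)=1-(s-t)^2+(1-s-t)^2\ge1-|s-t|.$$

Let $\theta$ be the fraction of $K$ with $s_u>t_u$. These points are separated from the rest of $K$, so $m_K\ge\theta(1-\theta)c^2$. It follows that
$$\mathbb E|s_u-t_u|-|z|\le2\min(\theta,1-\theta)\le4m_K/c^2 .$$
Combining these bounds,
$$h\big(L(\mathcal Q)-L(\mathcal A)\big)\ge(h-4a/c)\,m_K+m_P+ca(1-|z|).$$
Finally, $h-4a/c\ge h-64/h\ge1$. ∎

**Proof of Theorem 2.** Take $h=\alpha$, $a/c=\eta$ and $P=\emptyset$, and let $c\to\infty$ through values that make all sizes integral. Choose $X_1,Y_1$ uniformly at random. Then
$$r:=ca+(2x-x^2)a^2=L(\mathcal A)=\mathrm{dist}(\mathcal A,\mathcal F^*)=\mathrm{dist}(\mathcal B,\mathcal F^*).$$
Fix a small $\gamma>0$, and set $T=\lfloor\alpha r+2ca-\alpha\gamma|U|^2\rfloor$. Add $4T$ new points, which are singletons in $\mathcal A,\mathcal B,\mathcal F^*$. Now $n=\Theta(c^2)$. Declare fair the clustering $\mathcal F^*$ and every clustering of center cost at least $T$.

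We define a *default answer* to each query $\mathcal Q$, independent of $\mathcal F^*$. If $\mathrm{cost}(\mathcal Q)\ge T$, it is $\mathcal Q$. Otherwise $\mathrm{dist}(\mathcal Q,\mathcal A)<T$, so at least $2T$ new points are singletons in $\mathcal Q$. Join these into $T-\mathrm{cost}(\mathcal Q)$ disjoint pairs. The result has cost $T$, and no fair clustering other than $\mathcal F^*$ is closer to $\mathcal Q$.

Suppose $\mathcal Q$ is $\gamma$-blind. Applying (2) and Lemmas 6 and 7 to its restriction to $U$ gives
$$\mathrm{cost}(\mathcal Q)+\alpha\,\mathrm{dist}(\mathcal Q,\mathcal F^*)\ge ca(1+|z|)+\alpha r+ca(1-|z|)-\alpha\gamma|U|^2\ge T.$$
So its default answer is $\alpha$-close.

Let the oracle give the default answer whenever that is $\alpha$-close, and an optimal answer otherwise. Consider also the *default run*, in which the reduction always receives default answers and is stopped at its query bound. This run is independent of $\mathcal F^*$.

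By Hoeffding's inequality for sampling without replacement, a fixed clustering is $\gamma$-blind with probability $1-e^{-\Omega(c)}$. So with probability $1-o(1)$, all queries of the default run and its output are blind. On this event the actual run is identical. Its output is not $\mathcal F^*$, which is not blind, so it is unfair or has cost at least $T$.

Some fixed $\mathcal F^*$ therefore defeats every ratio below $T/r$. Letting $\gamma\to0$ gives the bound $\alpha+2ca/r$, as stated. ∎

## B Lower Bound for Proportional Fairness

### B.1 Expressing Three Clusterings by Groups

Suppose $U$ is partitioned into *blocks*, one of which is $K$. A Boolean circuit *describes* a union of blocks $G\subseteq U\setminus K$ if it accepts exactly one input, and that input begins with the indicator vector of the blocks of $G$.

**Lemma 8.** *Let $\mathcal G_1,\mathcal G_2,\mathcal G_3$ be clusterings of $U$ whose clusters are unions of blocks. Suppose that together they have $t\ge2$ clusters avoiding $K$, and that we are given a circuit describing each. Suppose also that every block has even size at least $2t$.*

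*In polynomial time one can construct a set $W$ and groups on $V=U\cup W$ whose fair clusterings are exactly the coarsenings of three clusterings $\hat{\mathcal G}_1,\hat{\mathcal G}_2,\hat{\mathcal G}_3$. Each $\hat{\mathcal G}_i$ is obtained by distributing $W$ among the clusters of $\mathcal G_i$.*

*For fixed $t$, the size of $W$ is linear in the total circuit size. The clustering $\hat{\mathcal G}_i$ depends on the circuits of the other two clusterings only through their numbers of inputs and gates.*

*Proof.* We may assume all gates are NAND gates. We first write homogeneous linear equations in $0/1$ variables.

For each described cluster $G$, introduce a switch $o_G$. For every wire $w$ of its circuit, including the inputs, introduce $w,\bar w$ and require $w+\bar w=o_G$. For a gate with inputs $w_1,w_2$ and output $w$, introduce $s_w$ and require $w_1+w_2=2\bar w+s_w$. Require the final output to equal $o_G$. If $o_G=0$, all these variables vanish. If $o_G=1$, they record the unique accepting computation.

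For each block other than $K$, introduce a variable and require it to equal the sum of the $t$ input wires corresponding to that block. For $G,G'$ from different clusterings, introduce $z_{G,G'}$ and require $z_{G,G'}=o_G+o_{G'}$. The solutions now correspond exactly to the sets of described clusters taken from a single $\mathcal G_i$.

Represent each block variable by its block, and every other variable by a new block of $2t$ points. The new blocks form $W$. Let $\hat G$ be the union of the blocks whose variables equal $1$ when only $o_G$ is on. Then $\hat G\cap U=G$. These sets are disjoint within one clustering. For different clusterings they intersect in the block of $z_{G,G'}$. Let $\hat{\mathcal G}_i$ consist of the sets $\hat G$ for $\mathcal G_i$, and one cluster holding all remaining points.

Every group will have size $n/2$. Take a group $\Gamma_0$ containing half of each block. Also take every group obtained by exchanging a point of $\Gamma_0$ with a point of the same block outside $\Gamma_0$. A fair set must contain both exchanged points or neither. So the sets that are fair for these groups are exactly the unions of blocks.

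For each equation $\sum_vc_vv=0$, put $c_K=-\sum_vc_v$. All coefficients have absolute value at most $t$. Add a group containing $|B|/2+c_B$ points of each block $B$, where $c_B=0$ if the block does not occur. A union of blocks avoiding $K$ is fair for this group exactly when it satisfies the equation.

Hence, in a fair clustering, each cluster avoiding $K$ is a union of sets $\hat G$. As the clusters are disjoint, all these sets come from one $\mathcal G_i$, and the clustering coarsens $\hat{\mathcal G}_i$. Conversely, every such coarsening is fair, since disjoint unions and complements of fair sets are fair. ∎

### B.2 Details of the Construction

Use the construction of Appendix A with
$$h=\lfloor\alpha\rfloor,\qquad c=h^3N,\qquad a=16h^2N,\qquad\gamma=h^{-3},$$
for a large integer $N$. Define
$$r=ca+(35-8x-x^2)a^2\in[ca,\;ca+31a^2].$$
Let $|P|$ be the largest multiple of $N$ for which $g:=a|P|+|P|^2/2\le\alpha r-3a^2$. Since $\alpha\ge10^4$, we have $16c^2\le\alpha r\le17c^2$. Increasing $|P|$ by $N$ changes $g$ by less than $a^2$. Hence
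$$5c\le|P|\le6c,\qquad \alpha r-4a^2\le g\le\alpha r-3a^2.\tag{3}$$
The quotient $|P|/N$ depends only on $\alpha$.

Partition $P$ into sets $H_X,H_Y$ of size $5a$ and sets $P_1,P_2,\dots$ of size $N$. Put
$$\begin{aligned}\mathcal F^*&=\{K\cup X_1\cup Y_1,\;X_0\cup H_X,\;Y_0\cup H_Y,\;P_1,P_2,\dots\},\\ \mathcal A^+&=\{K\cup X,\;Y\cup P\},\qquad\mathcal B^+=\{K\cup Y,\;X\cup P\}.\end{aligned}$$
Pairs avoiding $P$ contribute $ca+(2x-x^2)a^2$ to $L(\mathcal A)$. Pairs between $X\cup Y$ and $P$ contribute $10(1-x)a^2$. Pairs inside $P$ contribute at least $25a^2$. Counting the same pairs for $\mathcal F^*$ gives
$$L(\mathcal A)\ge r,\qquad\mathrm{dist}(\mathcal A,\mathcal F^*)=\mathrm{dist}(\mathcal B,\mathcal F^*)\le r+N|P|/2.\tag{4}$$

**Choosing the pieces.** Fix a prime $R\ge2|P|/(\gamma N)$, depending only on $\alpha$. The pieces are determined by a word $\omega\in\{0,\dots,R-1\}^b$. Arrange each part $Z\in\{X,Y,P\}$ as an array of blocks of size $N/b$, with $|Z|/N$ rows and $b$ columns. In all three arrays, rotate column $i$ cyclically by $\omega_i$. Every piece size is a multiple of $N$, so we let each piece be a fixed set of rows of the rotated array.

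For a set $S$ and a piece $J\ne K$, we can write $f_S(J)=\frac1b\sum_i\psi_i(\omega_i)$. Here $\psi_i(j)\in[0,1]$ is the fraction of the points of $J$ in column $i$ that lie in $S$ when $\omega_i=j$. It can be computed without knowing $\omega$.

Let $\bar\psi_i$ be the mean of $\psi_i$ over the $R$ symbols. A uniform symbol gives a rotation within total variation distance $\gamma/2$ of uniform. So $\frac1b\sum_i\bar\psi_i$ is within $\gamma/2$ of $f_S(\bar J)$. Therefore, if $\mathcal Q$ is not $\gamma$-blind, then for some $S\in\mathcal Q$ and some piece,
$$\Big|\frac1b\sum_i\big(\psi_i(\omega_i)-\bar\psi_i\big)\Big|>\frac\gamma2.\tag{5}$$

**The groups.** Apply Lemma 8 to $\mathcal F^*,\mathcal A^+,\mathcal B^+$, with the circuits specified in B.4. Their sizes do not depend on $N$, and $t$ depends only on $\alpha$. Take the least $N$ such that $N/b$ is an even integer at least $2t$ and $|W|\le\gamma N$. Then $n\le8c$.

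The points of $W$ are singletons in both inputs. Deleting $W$ lowers any distance by at most $|W|n\le8N^2$.

Call $\hat{\mathcal A}^+$, $\hat{\mathcal B}^+$ and $\{V\}$ *public*. Every fair clustering is public or a coarsening of $\hat{\mathcal F}^*$. The *default answer* to a query is a nearest public clustering, with ties broken in a fixed order.

### B.3 Analysis

**Lemma 9.** *Every public clustering has cost greater than $(M_\ell(\alpha)-1200/\alpha)\,\mathrm{OPT}$.*

*Proof.* By (4), $\mathrm{OPT}\le r+3cN+8N^2\le r+a^2/h$. On $U$, inequality (3) gives
$$\begin{aligned}\mathrm{dist}(\mathcal A,\mathcal A^+)&=g-|P|/2\ge\alpha r-5a^2,\\ \mathrm{dist}(\mathcal B,\mathcal A^+)&=g-|P|/2+2ca\ge(\alpha+2)r-67a^2 .\end{aligned}$$
The bounds for $\mathcal B^+$ are symmetric. The clustering $\{V\}$ is at distance at least $g-|P|/2+c|P|$ from both inputs, which is larger still.

By Minkowski's inequality, each public cost is at least $M_\ell(\alpha)r-67a^2$. Since $M_\ell(\alpha)\le2h$, its ratio to $\mathrm{OPT}$ is at least
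$$M_\ell(\alpha)-69a^2/r\ge M_\ell(\alpha)-1104/h>M_\ell(\alpha)-1200/\alpha.\qquad∎$$

**Lemma 10.** *The default answer to a $\gamma$-blind clustering $\mathcal Q$ of $V$ is $\alpha$-close. In particular, every fair $\gamma$-blind clustering is public.*

*Proof.* Let $\mathcal F$ be a coarsening of $\hat{\mathcal F}^*$ nearest to $\mathcal Q$. It suffices to find a public clustering within $\alpha\,\mathrm{dist}(\mathcal Q,\mathcal F)$ of $\mathcal Q$. For every coarsening,
$$\mathrm{dist}(\mathcal Q,\mathcal F)=\mathrm{dist}(\mathcal Q,\hat{\mathcal F}^*)+\sum_{\{C,C'\}}|C||C'|\big(1-2\rho_{\mathcal Q}(C,C')\big),\tag{6}$$
where the sum is over the pairs of clusters that it merges.

Let $C_0$ be the cluster of $\hat{\mathcal F}^*$ containing $K$, and call the others *outer*. The part $K$ fills at least $90\%$ of $C_0$. A single piece of $P$ fills at least $90\%$ of each outer cluster. Put $\pi=\rho_{\mathcal Q}(P,P)$ and $\nu=\rho_{\mathcal Q}(K,P)$. By Lemma 6, $\rho_{\mathcal Q}(C,C')$ is within $0.19+2\gamma<1/4$ of $\pi$ for two outer clusters. For $C_0$ and an outer cluster, it is within the same distance of $\nu$.

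*Case 1: $\pi$ or $\nu$ lies in $[\frac14,\frac34]$.* At least $4c^2$ pairs run between different sets $P_i$, and at least $4c^2$ run between $K$ and these sets. On each product of two pieces, $\mathcal F$ joins all pairs or none. By Lemma 6, $\mathcal Q$ disagrees with $\mathcal F$ on at least a fifth of one of the two collections. So $\mathrm{dist}(\mathcal Q,\mathcal F)\ge0.8c^2$. All distances are at most $n^2/2\le32c^2$, so any public clustering works.

*Case 2: $\pi<\frac14$, and Case 1 fails.* We have $\nu\le\max_Sf_S(P)\le\sqrt\pi<\frac12$, and hence $\nu<\frac14$. All terms in (6) are positive, so $\mathcal F=\hat{\mathcal F}^*$. Let $\mathcal Q'$ be the restriction of $\mathcal Q$ to $U$. By (2), (4) and Lemma 7, one input is within $\alpha(L(\mathcal Q')-r)+2a^2$ of $\mathcal Q'$. By (3) and Lemma 6, the distance from $\mathcal Q$ to $\hat{\mathcal A}^+$ or $\hat{\mathcal B}^+$ is at most
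$$\alpha\big(L(\mathcal Q')-r\big)+2a^2+g+8N^2\le\alpha\,\mathrm{dist}(\mathcal Q,\hat{\mathcal F}^*)+\alpha\gamma n^2-a^2+8N^2.$$
This suffices, since $\alpha\gamma n^2\le\alpha a^2/(4h)\le a^2/2$ and $8N^2\le a^2/2$.

*Case 3: $\pi>\frac34$ and $\nu>\frac34$.* All terms in (6) are negative. So $\mathcal F=\{V\}$, which is public.

*Case 4: $\pi>\frac34$ and $\nu<\frac14$.* By (6), $\mathcal F=\{C_0,V\setminus C_0\}$. The pairs between $K$ and $X$ give
$$\mathrm{dist}(\mathcal Q,\mathcal F)\ge c|X_1|\big(1-\rho_{\mathcal Q}(K,X_1)\big)+c|X_0|\,\rho_{\mathcal Q}(K,X_0)\ge c|X_0|(1-4\gamma)\ge ca/4 .$$
Moving $X_0$, $Y_1$ and some points of $W$ turns $\mathcal F$ into $\hat{\mathcal A}^+$. At most $2a$ points move, so $\mathrm{dist}(\mathcal F,\hat{\mathcal A}^+)\le16ca$. Therefore $\mathrm{dist}(\mathcal Q,\hat{\mathcal A}^+)\le65\,\mathrm{dist}(\mathcal Q,\mathcal F)$.

For the last assertion, a fair clustering is the only clustering that is $\alpha$-close to itself. ∎

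### B.4 Proof of Theorem 1

Suppose a reduction has ratio $M_\ell(\alpha)-1200/\alpha$. Define the oracle and the default run as in the proof of Theorem 2, stopping the run at the reduction's query or time bound.

If all queries of the default run and its output are $\gamma$-blind, the actual run is identical. Its output is then unfair or public by Lemma 10, so the reduction fails by Lemma 9. Hence:

$(\ast)$ *For every $\omega$, with probability at least $2/3$, the default run queries or outputs a clustering that is not $\gamma$-blind.*

**Part (a).** Choose $\omega$ uniformly. Describe each cluster by a circuit of size $O(b)$ that compares its input with a fixed vector. Pad the circuits so that their sizes do not depend on $\omega$. Then $n=\Theta(b)$, and the point set, inputs and public clusterings are independent of $\omega$. So the default run is independent of $\omega$ as well.

By (5), Hoeffding's inequality and a union bound, a fixed clustering fails to be blind with probability $O(n)\,e^{-\gamma^2b/2}$. With $2^{o(n)}$ queries, this contradicts $(\ast)$.

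**Part (b).** We use two known results.

- (Valiant and Vazirani, 1986.) Suppose a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable formula with constant probability. Then $\mathsf{NP}=\mathsf{RP}$.
- (Guruswami and Sudan, 2000.) For every prime $R$ and $\delta>0$, there is a polynomial-time encoding $\mathrm{Enc}$ over $R$ symbols with the following property. Given any word, one can list in polynomial time all messages whose encodings agree with it in at least a $1/R+\delta$ fraction of positions.

Take $\delta=\gamma/(4R)$. Let $\varphi$ have a unique satisfying assignment $\sigma$, and put $\omega=\mathrm{Enc}(\sigma)$.

We can describe each cluster of $\mathcal F^*$ without knowing $\sigma$. Its circuit reads an indicator vector and an assignment. It checks that the assignment satisfies $\varphi$, and that the vector is the cluster determined by the assignment's encoding. The clusters of $\mathcal A^+$ and $\mathcal B^+$ are described as in (a). So the groups and the public clusterings can be computed from $\varphi$, and we can simulate the default run in polynomial time.

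Consider every cluster $S$ of a query or of the output, every piece other than $K$, and both signs. For each choice, sample a word $\omega'$ with independent coordinates and
$$\Pr[\omega'_i=j]=\frac{1\pm(\psi_i(j)-\bar\psi_i)}{R}.$$
If (5) holds, then for one sign the expected fraction of positions agreeing with $\omega$ exceeds $1/R+2\delta$. By Hoeffding's inequality, the actual fraction exceeds $1/R+\delta$ with probability $1-o(1)$.

List-decode every sampled word and test the resulting assignments. By $(\ast)$, we find $\sigma$ with probability at least $2/3-o(1)$. Thus $\mathsf{NP}=\mathsf{RP}$. ∎

## C A Matching Reduction

### C.1 Details of the Algorithm

If $\ell=\infty$, let $\mathcal D$ be uniform on two inputs at maximum distance. Otherwise let it be uniform on all inputs. Put $\mu=\mathbb E\,\mathrm{dist}(\mathcal D,\mathcal D')$, where $\mathcal D'$ is an independent copy. Fix a small $\delta>0$.

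For each positive multiple $r\le n^2$ of $\delta/m$, choose a maximal set $\mathcal N_r$ of clusterings, fair or not, with cost at most $r$ and pairwise distances greater than $(1+\delta)(2r-\mu)$. Query all members of these sets and all inputs. Return the cheapest answer.

### C.2 Approximation Guarantee

**Lemma 11.** $|\mathcal N_r|\le1+1/\delta$.

*Proof.* Suppose $s=|\mathcal N_r|\ge2$, and draw $\mathcal C,\mathcal C'$ independently and uniformly from $\mathcal N_r$. If a pair is together in $\mathcal C$ with probability $y$ and in $\mathcal D$ with probability $w$, then
$$2y(1-y)+2w(1-w)\le2(y+w-2yw).$$
Summing over pairs gives $\mathbb E\,\mathrm{dist}(\mathcal C,\mathcal C')+\mu\le2\,\mathbb E\,\mathrm{dist}(\mathcal C,\mathcal D)\le2r$. Thus $2r-\mu>0$ and $(1-1/s)(1+\delta)<1$. ∎

**Proof of Theorem 3.** Lemma 11 bounds the number of queries. If $\mathrm{OPT}=0$, the inputs are equal and fair, and the answer is optimal. Otherwise $\mathrm{OPT}\ge1/m$, so some $r$ lies in $[\mathrm{OPT},(1+\delta)\mathrm{OPT}]$.

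Let $\mathcal F^*$ be optimal. By maximality, a member of $\mathcal N_r$ is within $(1+\delta)(2r-\mu)$ of $\mathcal F^*$. The answer to that query has cost at most
$$r+\alpha(1+\delta)(2r-\mu).\tag{7}$$

*The center objective.* The answer to any input has cost at most $2\mu+\alpha r$. Average this bound and (7), with weights $\frac{\alpha}{\alpha+2}$ and $\frac2{\alpha+2}$. The result is at most $(1+\delta)\big(\alpha+2-\frac2{\alpha+2}\big)r$, which proves the claim for small $\delta$.

*Finite $\ell$.* Write $M=M_\ell(\alpha)\ge\alpha+1$, and scale distances so that $\mathrm{OPT}=1$. If $\mu\ge1$, then (7) is at most $\alpha+1+O(\alpha\delta)$, which suffices. Assume $\mu<1$.

Let $d_i=\mathrm{dist}(\mathcal D_i,\mathcal F^*)$, so that $\mathbb E_i d_i^\ell=1$, and let $d=\min_id_i\le1$. If $d\le\frac{\alpha}{\alpha+1}$, the answer to the nearest input has cost at most $1+(\alpha+1)d\le\alpha+1$.

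Otherwise put $\theta_{ij}=\mathrm{dist}(\mathcal D_i,\mathcal D_j)/(d_i+d_j)\in[0,1]$. Then $\mathbb E_{i,j}\theta_{ij}\le\frac1{2d}\le\frac12+\frac1{2\alpha}$. The answer $\mathcal F_j$ to $\mathcal D_j$ satisfies
$$\mathrm{dist}(\mathcal D_i,\mathcal F_j)\le(1-\theta_{ij})\,\alpha d_j+\theta_{ij}\big(d_i+(\alpha+1)d_j\big).$$
By convexity,
$$\big(d_i+(\alpha+1)d_j\big)^\ell\le(\alpha+2)^\ell d_j^\ell+(\alpha+2)^{\ell-1}(d_i^\ell-d^\ell).$$
Apply convexity once more and average over $i$. With $w_j=\alpha^\ell+\big((\alpha+2)^\ell-\alpha^\ell\big)\mathbb E_i\theta_{ij}$, we get
$$\mathrm{cost}(\mathcal F_j)^\ell\le d_j^\ell w_j+(\alpha+2)^{\ell-1}(1-d^\ell).$$
By Cauchy–Schwarz,
$$\min_jd_j^\ell w_j\le\mathbb E_jd_j^\ell\cdot\mathbb E_jw_j\le M^\ell+\ell(\alpha+2)^{\ell-1}/\alpha .$$
Also $1-d^\ell\le\ell/\alpha$ and $(\alpha+2)^{\ell-1}\le2M^{\ell-1}$. So some $j$ has
$$\mathrm{cost}(\mathcal F_j)^\ell\le M^\ell+4\ell M^{\ell-1}/\alpha\le(M+4/\alpha)^\ell.\qquad∎$$

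## D Hardness for Two Input Clusterings

An instance of bounded three-dimensional matching has disjoint sets $E_1,E_2,E_3$ of size $\nu$ and a family of triples from $E_1\times E_2\times E_3$. Every element lies in at most three triples. Petrank (1994) proved that, for some constant $\delta>0$, it is NP-hard to distinguish two cases:

- YES: there are $\nu$ disjoint triples.
- NO: there are at most $(1-\delta)\nu$ disjoint triples.

**Charged blocks.** Describe a set by its vector of blue and red counts. Let $f=(p,q)$ and $u=(\lceil p/3\rceil,0)$. A set is fair exactly when its vector is an integer multiple of $f$. For $j\in\{1,2\}$, a *block of charge $j$* has vector $ju$, and a *block of charge $-j$* has vector $j(f-u)$. Every block has between $p/3$ and $4p$ points. A union of blocks of total charge zero is fair. Call the charges $\pm1,\pm2,\pm4$ *forbidden*.

**Claim 12.** *A union of blocks with forbidden total charge differs from every fair set in at least $p/8$ points.*

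*Proof.* It suffices to show that $\|ju-sf\|_1\ge p/8$ for $j\in\{1,2,4\}$ and every integer $s$. For $s\le0$, the norm is at least $p/3$. For $s\ge1$, the red coordinate contributes at least $1$. Since $3\nmid j$, the blue coordinate contributes at least $p/3-8/3$. Finally, $\max(1,\,p/3-5/3)\ge p/8$. ∎

**The reduction.** Put $\chi(e)=1$ on $E_1\cup E_2$ and $\chi(e)=-2$ on $E_3$. For every triple $t$ and $e\in t$, create a block $I_{t,e}$ of charge $\chi(e)$. For every element $e$, create a block $O_e$ of charge $-\chi(e)$. The total charge is zero, so the color ratio is $p:q$. Define two clusterings:

- $\mathcal A$ has a cluster $\bigcup_{e\in t}I_{t,e}$ for each triple, and a cluster $O_e$ for each element.
- $\mathcal B$ has a cluster $O_e\cup\bigcup_{t\ni e}I_{t,e}$ for each element.

Take two copies of these points. The input $\mathcal D_1$ is $\mathcal A$ on the first copy and $\mathcal B$ on the second. The input $\mathcal D_2$ is the reverse. Let $\Delta=\mathrm{dist}(\mathcal D_1,\mathcal D_2)$. There are at most $96\nu p$ points, each in at most $20p$ disagreeing pairs, so $\Delta\le1000\nu p^2$.

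For a clustering $\mathcal F$, call a pair *excess* if the inputs agree on it and $\mathcal F$ disagrees with them. If there are $\xi$ excess pairs, then
$$\mathrm{dist}(\mathcal D_1,\mathcal F)+\mathrm{dist}(\mathcal D_2,\mathcal F)=\Delta+2\xi.\tag{8}$$

**Lemma 13.** *In a YES instance, $\mathrm{OPT}\le\Delta/2$.*

*Proof.* In both copies, use the clusters $O_e\cup I_{t,e}$ for each matched triple $t$ and $e\in t$. Keep the $\mathcal A$-cluster of every unmatched triple. All these clusters have charge zero, and no pair is excess. The two distances in (8) are equal by symmetry. ∎

**Lemma 14.** *In a NO instance, every fair clustering $\mathcal F$ has $\xi\ge3\delta\nu p^2/5600$.*

*Proof.* We examine the blocks of the first copy. For a block $Z$, let $A(Z)$ and $B(Z)$ be its two input clusters. They intersect exactly in $Z$, and together contain at most six blocks. Let $S(Z)$ be a cluster of $\mathcal F$ with the largest intersection with $Z$. Call $Z$ *good* if fewer than $p^2/400$ excess pairs have an endpoint in it.

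If $j$ points of $Z$ lie outside $S(Z)$, then at least $j|Z|/2\ge jp/6$ pairs inside $Z$ are excess. So a good block has fewer than $3p/200$ points outside $S(Z)$, and more than $p/4$ inside. Each point of $S(Z)$ outside $A(Z)\cup B(Z)$ then forms more than $p/4$ excess pairs with $Z$. Hence there are fewer than $p/100$ such points.

Suppose all blocks of $A(Z)\cup B(Z)$ are good. Let $T(Z)$ be the union of those blocks $Z'$ among them with $S(Z')=S(Z)$. It has two properties.

1. *The charge of $T(Z)$ is not forbidden.* It differs from the fair set $S(Z)$ in fewer than $p/100+6\cdot3p/200=p/10$ points, so Claim 12 applies.
2. *Either $T(Z)\subseteq A(Z)$ or $T(Z)\subseteq B(Z)$.* Otherwise it contains two blocks that both inputs separate. These create more than $p^2/16$ excess pairs.

Call an element $e$ *clean* if the $\mathcal B$-clusters of $e$, and of all elements sharing a triple with $e$, contain only good blocks. For clean $e$, both properties hold for $O_{e'}$ and $I_{t,e'}$ whenever $e,e'\in t$.

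The set $T(O_{e'})$ consists of $O_{e'}$ and $j\le3$ further blocks. Its charge is $(j-1)\chi(e')$, so property 1 forces $j=1$. Write this further block as $I_{t(e'),e'}$.

We claim that $t(e')=t(e)$ for every $e'\in t(e)$. Put $t=t(e)$ and $Z=I_{t,e'}$. Suppose $T(Z)\subseteq A(Z)$. Every nonempty proper subset of the three blocks of $t$ has forbidden charge, so $T(Z)=A(Z)$. But then $T(I_{t,e})$ contains these three blocks and $O_e$, contradicting property 2.

Hence $T(Z)\subseteq B(Z)$. If it omitted $O_{e'}$, it would also omit $I_{t(e'),e'}$. It would then consist of one or two blocks of charge $\chi(e')$, contradicting property 1. So $T(Z)$ contains $O_{e'}$, which proves the claim.

By the claim, the triples $t(e)$ of clean elements are pairwise equal or disjoint. They form a matching that covers all clean elements. So at least $3\delta\nu$ elements are not clean. At most $800\xi/p^2$ blocks are not good, and each makes at most seven elements unclean. Therefore $3\delta\nu\le5600\xi/p^2$. ∎

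**Proof of Theorem 4.** The $\ell$-mean is at least the arithmetic mean. By (8) and Lemma 14, a NO instance has
$$\mathrm{OPT}\ge\frac\Delta2+\frac{3\delta\nu p^2}{5600}>\Big(1+\frac\delta{10^6}\Big)\frac\Delta2 .$$
Together with Lemma 13, this proves the theorem with $\varepsilon_0=\delta/10^6$. ∎

## E Hardness of Fair $k$-Center Consensus

**The reduction.** We reduce from Vertex Cover on a graph with $g\ge2$ vertices and budget $k$. Let $K$ be a large set that is one red point short of fair. Add a red point $r_v$ for every vertex $v$. Add a further $(g-1)p$ blue and $(g-1)(q-1)$ red points, so that the total ratio is $p:q$. Let $s=1+(g-1)(p+q)$ be the number of points outside $K$.

For each edge $uv$, the input $\mathcal D_{uv}$ has the cluster $T_{uv}=K\cup\{r_u,r_v\}$. All its other clusters are singletons.

**Lemma 15.** *If $\mathcal F$ is fair and $\mathrm{dist}(\mathcal F,\mathcal D_{uv})<3(|K|-3)$, then $\mathcal F$ has a cluster containing more than half of $K$. This cluster contains $r_u$ or $r_v$, and no other point $r_w$.*

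*Proof.* Write $T=T_{uv}$, and let $S\in\mathcal F$ have the largest intersection with $T$. At least $|T\setminus S||T|/2$ pairs in $T$ are separated. So $|T\setminus S|\le5$ and $|S\cap T|\ge|K|-3$. Every point of $S\triangle T$ forms a disagreeing pair with every point of $S\cap T$. Hence $|S\triangle T|\le2$.

The color counts of $S$ minus those of $T$ equal $(jp,\,jq-1)$ for an integer $j$.

- If $j<0$, the sizes differ by at least three, which is impossible.
- If $j=0$, then $|S\triangle T|$ is odd. So $S$ is $T$ with one red point removed.
- If $j>0$, then $|S|>|T|$, which forces $T\subseteq S$. Also $j(p+q)\le3$, so $jq=1$ and only blue points are added.

In both possible cases the conclusion holds. ∎

**Proof of Theorem 5.** Given a vertex cover of size $k$, take the fair clustering $\{K\cup\{r_v\},\;V\setminus(K\cup\{r_v\})\}$ for each cover vertex $v$. Every input is within $|K|+s^2$ of one of these.

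Conversely, suppose $k$ fair clusterings achieve radius less than $3(|K|-3)$. From each one that serves an input, choose a point $r_w$ in the cluster holding most of $K$. By Lemma 15, the chosen vertices cover all edges. For $|K|$ a sufficiently large multiple of $s^2/\varepsilon$, the ratio of the two radii exceeds $3-\varepsilon$.

The upper bound is the usual $k$-supplier argument (Hochbaum and Shmoys, 1986). Select $k$ inputs by farthest-first traversal (Gonzalez, 1985). Every input is within $2\,\mathrm{OPT}$ of a selected one, since otherwise $k+1$ inputs would be pairwise more than $2\,\mathrm{OPT}$ apart. At ratio $1:1$, a closest fair clustering can be computed in $O(n\log n)$ time (Chakraborty et al., 2025, Theorem 1). Replacing each selected input by its closest fair clustering moves it by at most $\mathrm{OPT}$. The resulting radius is at most $3\,\mathrm{OPT}$. ∎
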